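\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}

\title{Optimal channel numbers for linear feature extraction by deep CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks (CNNs) reduce very long signals to a few features with a modest number of channels. Li, Feng and Zhou proved that $m$ linear features on a compact set $\Omega\subset\RR^d$ can be extracted by a CNN of depth $\log_2d$ with about $\sqrt{md}$ channels and $O(md)$ parameters. We determine the exact worst-case number of channels in every layer in terms of the affine dimension $r$ of $\Omega$. It never exceeds $\sqrt{2mr}$, and no continuous activation can lower it. For $m\le r$ the optimal number of parameters has order $mr\log(2d/r)$. For data that do not lie in a proper subspace we prove two further results. Allowing noise to be amplified by a factor $K$ reduces the term $md$ to $md/K^2$. For every distribution on the unit ball, $n$ channels extract $m$ unit features with root mean square error $O(m\sqrt{\log d}/n)$. Both estimates are optimal up to logarithmic factors among ReLU CNNs of this form, with no bound on the weights. Mixed kernel sizes, 2D convolutions and function approximation are treated as well.
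\end{abstract}

\section{Introduction}

Deep convolutional neural networks (DCNNs) are a standard tool for processing speech and images \cite{LeCun,Kriz}. Their convolutional layers turn an input of very large dimension $d$ into a short list of features, which is passed to a fully connected predictor. The simplest features are the inner products $\la x,v^{(\ell)}\ra$ with a dictionary $\{v^{(\ell)}\}_{\ell=1}^m\subset\RR^d$. Let $V$ be the $m\times d$ matrix with these rows. A fully connected layer computes $Vx$ with $md$ weights. We ask how small a convolutional network can be and still do so on the data.

For a filter $w\in\RR^s$ and a signal $x$ whose length is a multiple of $s$, the convolution with stride $s$ is
\[
(w*_sx)_i=\sum_{k=1}^sw_kx_{(i-1)s+k}.
\]

\begin{defn}\label{def}
Let $s_1,\dots,s_J\ge2$, $p_0=1$, $p_j=s_1\cdots s_j$ and $d=p_J$. A DCNN with filter sizes $s_j$ and channel numbers $n_0=1,n_1,\dots,n_J=m$ is given by $h_0(x)=x\in\RR^d$ and
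\[
h_j(x)_\ell=\sigma\Big(\sum_{i=1}^{n_{j-1}}W^{(j)}_{\ell,i}*_{s_j}h_{j-1}(x)_i+b^{(j)}_\ell\Big),\qquad \ell=1,\dots,n_j,
\]
where $W^{(j)}_{\ell,i}\in\RR^{s_j}$, $b^{(j)}_\ell\in\RR$, and $\sigma$ is omitted for $j=J$. Unless stated otherwise, $\sigma(u)=\max\{u,0\}$. The number of parameters is $N=\sum_{j=1}^J(s_jn_{j-1}+1)n_j$.
\end{defn}

As in \cite{LFZ2}, the last layer has no activation, so that negative features can be returned. If a ReLU is kept there, our constructions hold up to an additive constant, which the next bias absorbs.

The approximation theory of DCNNs was first developed mainly for stride one \cite{Zhou1,Oono,He}. For the networks of Definition~\ref{def}, Li, Feng and Zhou \cite[Theorem 1 and Section 3]{LFZ} proved that when all $s_j=2$, every dictionary is extracted on every compact set with
\begin{equation}\label{old}
n_j=\min\{2^j,\ md/2^j\},\qquad N=O(md).
\end{equation}
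This construction is also the building block of their later work on sparse coding \cite{LFZ2}. Its widest layer has about $\sqrt{md}$ channels, and it is as costly as the fully connected layer.

The data that motivate \cite{LFZ} are combinations of a few patterns plus a small error, but \eqref{old} does not benefit from this structure. We measure it by the \emph{affine dimension} of the data set, that is, the dimension $r$ of its affine hull, and more generally by the distance to an $r$-dimensional affine subspace.

We make three contributions. First, we find the exact channel numbers needed on sets of affine dimension $r$. They give \eqref{old} for $r=d$ and are at most $\sqrt{2mr}$ for every $d$. Second, for arbitrary data we bound the worst-case and mean square errors of networks smaller than \eqref{old}, and prove nearly matching lower bounds. Third, we apply these results to functions $f(Vx)$, where the cost of the convolutional layers drops from linear to polylogarithmic in $d$.

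\section{Linear feature extraction with few channels}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

\subsection{The case of 1D-CNN with filter size 2}

In this subsection all $s_j=2$ and $d=2^J$. For integers $m,r\ge1$ define
\[
\nu(m,r)=\max\Big\{n:\ \sum_{i=1}^n\lceil i/m\rceil\le r\Big\}.
\]
The sum is at least $\max\{n,n^2/(2m)\}$. For $n\ge m$ it is at most $n^2/m$, because $\lceil i/m\rceil\le(2i-1)/m$ for $i>m$. Hence
\begin{equation}\label{nu}
\nu(m,r)\le\min\{r,\sqrt{2mr}\},\qquad\text{and}\qquad \nu(m,r)\ge\lfloor\sqrt{mr}\rfloor\ \text{ if } m\le r.
\end{equation}

\begin{thm}\label{exact}
Let $m\ge1$, $1\le r\le d$ and
\[
n_j^*=\min\{2^j,\ md/2^j,\ \nu(m,r)\},\qquad j=1,\dots,J-1.
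\]
\begin{enumerate}
\item[(i)] For every compact $\Omega\subset\RR^d$ of affine dimension at most $r$ and every $V\in\RR^{m\times d}$, there is a DCNN with hidden channel numbers $n_j^*$ such that
\begin{equation}\label{extract}
h_J(x)=Vx\qquad\text{for all }x\in\Omega.
\end{equation}
\item[(ii)] For each $j$ there are such $\Omega$ and $V$ for which every DCNN satisfying \eqref{extract}, with any continuous activation and any number of channels in the other layers, has $n_j\ge n_j^*$.
\end{enumerate}
\end{thm}

The proof is in Appendix A. Thus an architecture handles all such $\Omega$ and $V$ if and only if $n_j\ge n_j^*$ for every $j$. For example, let $d=2^{20}$, $m=16$ and $r=1024$. The widest layer in \eqref{old} has $4096$ channels, while the optimal number is $173$. This is also far below $r$: the network does not have to retain the signal in order to compute its features.

The next corollary counts parameters. It also shows that affine dimension governs exact extraction on each individual set.

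\begin{cor}\label{count}
Let $m\le r\le d$. The architecture of Theorem~\ref{exact} has $N\asymp mr\log(2d/r)$. Conversely, fix any compact $\Omega$ of affine dimension $r$. Every ReLU architecture that achieves \eqref{extract} on this set for all $V$ has $N\ge mr$.
\end{cor}

\begin{proof}
The formula for $n_j^*$ also gives $n_0=1$ and $n_J=m$, and consecutive values differ by a factor of at most two. By \eqref{nu},
\begin{equation}\label{sum}
N\asymp\sum_{j=0}^J\min\{4^j,\ m^2d^24^{-j},\ mr\}\asymp mr\log(2d/r).
\end{equation}
Indeed, the summand equals $mr$ on a subinterval of $[0,J]$ of length $\log_2(d/r)$ and decays geometrically on either side.

For the converse, choose affinely independent $x_0,\dots,x_r\in\Omega$. The map from the parameters to $(h_J(x_i)-h_J(x_0))_{i=1}^r\in\RR^{mr}$ is locally Lipschitz and onto. If $N<mr$, its image would have measure zero.
\end{proof}

Noisy data have full affine dimension, so by Corollary~\ref{count} some error must be accepted in order to use fewer than $md$ parameters. The next two theorems hold for arbitrary compact sets and are proved in Appendix B.

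\begin{thm}\label{stable}
Let $m\le r\le d$, $K\ge1$ and $V\in\RR^{m\times d}$. Let $Z\subset\RR^d$ be an affine subspace of dimension at most $r$, and let $\Omega\subset\RR^d$ be compact. There is a DCNN with
\begin{equation}\label{stablesize}
n_j\le\min\Big\{2^j,\ \frac{md}{2^j},\ \frac{2^j}{K^2}+4\sqrt{mr}\Big\},\qquad
N\le C\Big(\frac{md}{K^2}+mr\log\frac{2d}r\Big),
\end{equation}
such that
\[
|h_J(x)-Vx|\le\sqrt{K^2-1}\,\|V\|\,\dist(x,Z)\qquad\text{for all }x\in\Omega.
\]
On $\Omega$ the network agrees with an affine map whose linear part $A$ satisfies $AA^T\preceq K^2VV^T$. In particular, its $\ell$th output is $K|v^{(\ell)}|$-Lipschitz there.
\end{thm}

The case $K=1$ gives exact extraction with $O(md)$ parameters, as in \eqref{old}. The case $K=\sqrt{d/r}$ gives a stable network of the same order of size as in Theorem~\ref{exact}. For the mean square error, the powers of $d$ disappear altogether.

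\begin{thm}\label{mean}
Let $V\in\RR^{m\times d}$, let $\mu$ be a compactly supported probability measure on $\RR^d$, and let $Z$ be an affine subspace of dimension $r\ge0$. For every integer $n\ge8\sqrt{mr+4}$ there is a DCNN with at most $n$ channels in each hidden layer such that
\[
\int|h_J(x)-Vx|^2\,d\mu\le\frac{2^{11}Jm\|V\|_F^2}{n^2}\int\dist(x,Z)^2\,d\mu .
\]
\end{thm}

Suppose the covariance of $\mu$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $Z$ pass through the mean along the first $r\ge1$ principal directions. Then $O(\sqrt{mr})$ channels give mean square error at most $32J\|V\|_F^2\,r^{-1}\sum_{i>r}\lambda_i$. With $Z=\{0\}$, unit features and \emph{any} distribution on the unit ball, a budget of $N\ge CJm^2$ parameters gives mean square error at most $CJ^2m^2/N$.

Our networks keep every ReLU active on the data. The following theorem, proved in Appendix C, shows that using the nonlinearity can gain only logarithmic factors.

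\begin{thm}\label{lower}
Let $m\le d$. The following statements hold for ReLU DCNNs with arbitrary channel numbers and arbitrary real weights.
\begin{enumerate}
\item[(i)] For each $K\ge1$ there is a dictionary of $m$ unit vectors with this property. If $h_J(\pm v^{(\ell)})_\ell=\pm1$ and $h_J(\cdot)_\ell$ is $K$-Lipschitz on the unit ball for all $\ell$, then
\[
N\ge\frac{c\,md}{K^2J^2}.
\]
For networks whose hidden preactivations are all positive on the ball, the same statement holds with $\log(2J)$ in place of $J^2$.
\item[(ii)] If $m\le N\le c\,md/J^2$, there are $m$ unit features and a probability measure $\mu$ on the unit sphere such that every DCNN with at most $N$ parameters satisfies
\[
\int|h_J(x)-Vx|^2\,d\mu\ge\frac{c\,m^2}{J^2N}.
\]
\end{enumerate}
\end{thm}

Part (i) applies to the networks of Theorem~\ref{stable} when $\Omega$ is the unit ball and $Z$ contains the span of the dictionary. So the first term in the bound for $N$ in \eqref{stablesize} is optimal up to $\log^2d$, and up to $\log\log d$ among networks with active ReLUs. For a fixed architecture, the second term is necessary by Theorem~\ref{exact} and Corollary~\ref{count}.

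\subsection{The case of 1D-CNN with mixed kernel sizes}

The threshold $\nu(m,r)$ does not depend on the filter sizes.

\begin{thm}\label{mixed}
Let $s_1,\dots,s_J\ge2$ and $d=p_J$. Theorem~\ref{exact} holds with
\[
n_j^*=\min\{p_j,\ md/p_j,\ \nu(m,r)\}.
\]
Theorem~\ref{stable}, apart from the bound for $N$, holds with $p_j$ in place of $2^j$. Theorem~\ref{mean} holds with $2^9\sum_js_j^2$ in place of $2^{11}J$.
\end{thm}

Appendices A and B are written in this generality. Inputs of length less than $p_J$ are covered by the upper bounds after zeros are appended.

\subsection{The case of 2D CNNs}

A 2D DCNN acts on images $X\in\RR^{d\times d}$ with $d=p_J$. It is obtained from Definition~\ref{def} by using filters $W\in\RR^{s_j\times s_j}$ and the convolution
\[
(W\circledast_sX)_{i,i'}=\sum_{k,k'=1}^sW_{k,k'}X_{(i-1)s+k,\,(i'-1)s+k'}.
\]

\begin{cor}
Let $1\le r\le d^2$. A 2D architecture extracts every family of $m$ linear features on every compact set of images of affine dimension at most $r$ if and only if
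\[
n_j\ge\min\{p_j^2,\ md^2/p_j^2,\ \nu(m,r)\},\qquad j=1,\dots,J-1.
\]
\end{cor}

\begin{proof}
We use the hierarchical vectorization of \cite[Section 2.3]{LFZ}. List the pixels of a $p_j\times p_j$ block recursively, by concatenating the lists of its $s_j^2$ sub-blocks of side $p_{j-1}$ in row order. In this ordering, layer $j$ combines $s_j^2$ consecutive positions with shared weights. So the 2D networks are exactly the 1D networks with filter sizes $s_j^2$, and Theorem~\ref{mixed} applies.
\end{proof}

The vectorization is an isometry, so the two error bounds in Theorem~\ref{mixed} also carry over to images.

\section{Approximation Analysis}

We return to filter size 2 and consider $F(x)=f(Vx)$, with $f$ in the Sobolev space $H^q(\RR^m)$. In \cite[Theorem 7]{LFZ}, such functions are approximated at the rate $M^{-1/2}$ by $O(md)$ convolutional parameters followed by $O(M)$ neurons. We use the same estimate for the fully connected part. Below, $C_{m,q}$ denotes constants depending only on $m$ and $q$.

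\begin{lem}[{\cite{KB}; see also \cite[Lemma 6]{LFZ}}]\label{shallow}
Let $q>m/2+2$ be an integer, $f\in H^q(\RR^m)$ and $M\ge1$. There is a ReLU network $\Psi_0$ with one hidden layer of width $M+2$ such that $|f-\Psi_0|\le C_{m,q}\|f\|_{H^q}M^{-1/2}$ on $[-1,1]^m$.
\end{lem}

\begin{thm}
Let $f$ be as in Lemma~\ref{shallow}, let all $|v^{(\ell)}|\le1$, and let $\Omega$ be a compact subset of the unit ball of $\RR^d$. For each $M\ge1$ there is a fully connected ReLU network $\Psi$ with hidden widths $2m$ and $M+2$ for which the following hold.
\begin{enumerate}
\item[(i)] If $\Omega$ has affine dimension at most $r$, where $m\le r\le d$, some DCNN with $N\le Cmr\log(2d/r)$ satisfies
\[
\|\Psi\circ h_J-F\|_{C(\Omega)}\le C_{m,q}\|f\|_{H^q}M^{-1/2}.
\]
\item[(ii)] For arbitrary $\Omega$ and any probability measure $\mu$ on it, some DCNN with $N\le Cm^2M(\log_2d)^2$ satisfies the same bound in $L^2(\mu)$.
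\end{enumerate}
\end{thm}

\begin{proof}
Let $\kappa(u)=\sigma(u+1)-\sigma(u-1)-1$, applied to each coordinate, and put $\Psi=\Psi_0\circ\kappa$. The map $\kappa$ is the metric projection onto $[-1,1]^m$, and this cube contains $V\Omega$. By the Sobolev embedding, $f$ is Lipschitz with constant $C_{m,q}\|f\|_{H^q}$. Hence, on $\Omega$,
\[
|\Psi(h_J(x))-F(x)|\le C_{m,q}\|f\|_{H^q}\big(M^{-1/2}+|h_J(x)-Vx|\big).
\]
Part (i) follows from Theorem~\ref{exact} and Corollary~\ref{count}. For (ii), apply Theorem~\ref{mean} with $Z=\{0\}$ and $n=\lceil16m\sqrt{JM}\rceil$. Then $\int|h_J(x)-Vx|^2d\mu\le8/M$ and $N\le3Jn^2$.
\end{proof}

\section{Discussion and Conclusion}

Constructions with stride one and bounded filter size \cite{Zhou1,Oono} use depth of order at least $d$ to form a general inner product. CNN approximation on manifolds is studied in \cite{Liu,ZS}, with emphasis on the rate in the accuracy. The closest result to ours is \eqref{old}, and Lemma~\ref{realize} below is the construction of \cite{LFZ}. In the language of \cite{Oseledets}, its channel numbers are the tensor-train ranks of $V$. We first replace $V$ by a matrix of much smaller ranks that acts in the same way, or nearly so, on the data.

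Random tensor-train sketches \cite{RR,CDF} are another way to reduce dimension, and they need no knowledge of the data. However, a network that embeds an $r$-dimensional subspace must have $r$ channels whenever that subspace sits inside one patch. An embedding argument therefore cannot reach $\sqrt{mr}$ channels when $m\ll r$.

Several of our tools have earlier sources. For $m=1$, Lemma~\ref{key} is a dual form of Meshulam's bound on affine spaces of matrices with rank bounded below \cite{Meshulam,dSP}. At a single layer, the order $\sqrt{mr}$ can also be obtained from the Barvinok--Pataki bound \cite{Barvinok,Pataki}, which does not give the exact threshold for general $m$. The use of Borsuk's theorem follows the theory of nonlinear widths \cite{DHM}. The case $Q=0$ of Lemma~\ref{round} is essentially the extreme point theorem of Tantipongpipat et al.\ \cite[Theorem 1.8]{Fair}. We add control of a quadratic error and iterate through the layers without compounding losses. Treating the leading directions exactly in the proof of Theorem~\ref{mean} is suggested by Hutch++ \cite{Hutch}. Appendix C combines the counting of activation patterns \cite{BHLM} with the Maurey--Pisier rotation argument \cite{Pisier}. Theorem~\ref{lower}(i) resembles the law of robustness \cite{BS}, which concerns the different problem of fitting noisy labels.

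In conclusion, the number of channels needed for linear features is governed by the geometric mean of the number of features and the dimension of the data. Theorem~\ref{exact} is exact, while logarithmic gaps remain between Theorems~\ref{stable} and~\ref{mean} and Theorem~\ref{lower}. As in \cite{LFZ}, strides equal filter sizes and all filter entries count as parameters. Our filters depend on the data as well as on the dictionary, and we do not address whether training finds them.

\section{Appendix A}

Cut a vector of length divisible by $p_j$ into consecutive pieces of length $p_j$. We call these its \emph{level $j$ patches}. By Definition~\ref{def}, the channels of $h_j(x)$ at position $k$ equal $\phi_j(z)$, where $z$ is the $k$th level $j$ patch of $x$, $\phi_0$ is the identity, and
\[
\phi_j(z_1,\dots,z_{s_j})=\sigma\big(W_j(\phi_{j-1}(z_1),\dots,\phi_{j-1}(z_{s_j}))+b^{(j)}\big).
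\]
Here $W_j$ is an arbitrary $n_j\times s_jn_{j-1}$ matrix, and $\sigma$ is omitted for $j=J$. We write $\Diag_k(B)$ for the block diagonal matrix with $k$ copies of $B$. For a subspace $E$, we write $E^k$ for the space of concatenations of $k$ vectors of $E$.

\begin{lem}[\cite{LFZ}]\label{realize}
Let $A\in\RR^{m\times d}$. Suppose that for $1\le j<J$ the level $j$ patches of its rows span a space of dimension at most $n_j$. For every compact $\Omega$ and $a\in\RR^m$, there is a DCNN with hidden channel numbers $n_j$ such that $h_J(x)=Ax+a$ on $\Omega$, with all hidden preactivations positive there.
\end{lem}

\begin{proof}
Put $B_0=1$ and $B_J=A$. For $0<j<J$, let $B_j$ be an $n_j\times p_j$ matrix whose rows span the level $j$ patches of the rows of $A$. Each row of $B_j$ is a concatenation of vectors in the row space of $B_{j-1}$. Thus $B_j=W_j\Diag_{s_j}(B_{j-1})$ for some $W_j$. Choose the hidden biases in turn, so large that all preactivations are positive on $\Omega$. By induction, $\phi_j(z)-B_jz$ is constant over all level $j$ patches of points of $\Omega$. The last bias adjusts the final constant to $a$.
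\end{proof}

The span in Lemma~\ref{realize} always has dimension at most $\min\{p_j,md/p_j\}$, which is \eqref{old}. The third term of $n_j^*$ comes from the next lemma.

\begin{lem}\label{key}
Let $E\subset\RR^p$ be a subspace of dimension $n$. Let $\mathcal U$ be a linear space of $p\times b$ matrices with columns in $E$, and let $L:\mathcal U\to\RR^m$ be linear. Suppose that for each nonzero $z\in E$ there is $y\in\RR^b$ with $zy^T\in\mathcal U$ and $L(zy^T)\ne0$. Then
\[
n\le mb\qquad\text{and}\qquad\dim\mathcal U\ge\sum_{i=1}^n\lceil i/m\rceil.
\]
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $Y$ be the span of all $y$ such that $zy^T\in\mathcal U$ for some $z\neq0$. Choose a basis $y_1,\dots,y_t$ of $Y$ and nonzero $z_i\in E$ with $z_iy_i^T\in\mathcal U$. Extend $L$ linearly to all $p\times b$ matrices. By hypothesis, the linear map
\[
E\ni z\mapsto\big(L(zy_1^T),\dots,L(zy_t^T)\big)\in\RR^{mt}
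\]
is injective. Hence $n\le mt\le mb$.

Choose $\xi\in E$ with $\la\xi,z_i\ra\ne0$ for all $i$. The image of the map $X\mapsto X^T\xi$ on $\mathcal U$ contains $Y$. Its kernel $\mathcal U'$ therefore satisfies
\[
\dim\mathcal U\ge\dim\mathcal U'+t\ge\dim\mathcal U'+\lceil n/m\rceil.
\]
The space $\mathcal U'$ consists of the matrices of $\mathcal U$ with columns in $E'=E\cap\xi^\perp$. So $(E',\mathcal U',L)$ satisfies the hypothesis, with $\dim E'=n-1$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}, for arbitrary filter sizes]
(i) Let $\Omega\subset x_0+U$, where $U$ is a linear subspace of dimension at most $r$. Call a subspace $E\subset\RR^{p_j}$ \emph{sufficient} if $Vu=0$ for every $u\in U$ whose level $j$ patches are all orthogonal to $E$. The space $E_0=\RR$ is sufficient. If $E_{j-1}$ is sufficient, so is $E_{j-1}^{s_j}$. We may therefore choose, for $j=1,\dots,J-1$, a sufficient subspace $E_j\subset E_{j-1}^{s_j}$ of least dimension.

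Fix $j$ and put $b=d/p_j$. For $u\in U$, let $X(u)$ be the $p_j\times b$ matrix whose columns are the orthogonal projections onto $E_j$ of the patches of $u$. The space $\mathcal U=X(U)$ has dimension at most $r$. By sufficiency, $L(X(u))=Vu$ defines a linear map on it.

Let $z\in E_j$ be nonzero. By minimality, $E_j\cap z^\perp$ is not sufficient. So there is $u\in U$ with $Vu\ne0$ such that every column of $X(u)$ is a multiple of $z$. This is the hypothesis of Lemma~\ref{key}. Together with $\dim E_j\le p_j$, that lemma gives $\dim E_j\le n_j^*$.

Let the rows of $B$ span $E_{J-1}$, and put $D=\Diag_{s_J}(B)$. Sufficiency says that $U\cap\ker D\subset\ker V$. Hence there is $W$ such that $A=WD$ agrees with $V$ on $U$. The rows of $A$ lie in $E_{J-1}^{s_J}$, so their level $j$ patches lie in $E_j$ for every $j<J$. Apply Lemma~\ref{realize} with $a=(V-A)x_0$.

(ii) Put $n=n_j^*$ and $b=\lceil n/m\rceil$, so that $n\le p_j$ and $b\le d/p_j$. For $k=1,\dots,b$ let $I_k=\{1\le i\le n:\lceil i/m\rceil=k\}$. Let $U$ consist of the signals whose $k$th level $j$ patch is supported on $I_k\cup\dots\cup I_b$ for $k\le b$ and vanishes for $k>b$. The index $i$ is allowed in exactly $\lceil i/m\rceil$ patches. Since $n\le\nu(m,r)$, we have $\dim U\le r$. Let $\Omega$ be the closed unit ball of $U$. Writing $x^{[k]}$ for the $k$th patch, define
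\[
(Vx)_\ell=\sum_{k\ge1:\ (k-1)m+\ell\le n}x^{[k]}_{(k-1)m+\ell},\qquad\ell=1,\dots,m.
\]

Suppose $n_j<n$. The Borsuk--Ulam theorem says that a continuous map from $S^{n-1}$ to a Euclidean space of dimension less than $n$ takes equal values at some antipodal pair. Hence $\phi_j(z)=\phi_j(-z)$ for some unit vector $z$ supported on $\{1,\dots,n\}$. Let $k$ be the least index such that $z$ does not vanish on $I_k$. Let $x$ have $k$th patch $z$ and all other patches zero. Then $\pm x\in\Omega$ and $Vx\ne0$. But $h_j(x)=h_j(-x)$, so $h_J(x)=h_J(-x)$, contradicting \eqref{extract}.
\end{proof}

\section{Appendix B}

Let $\Sym(E)$ be the space of symmetric matrices with range in $E$, with the Frobenius inner product. The trace of a quadratic form on a subspace of $\Sym(E)$ is the sum of its values on an orthonormal basis. Theorems~\ref{stable} and~\ref{mean} both rest on the following lemma.

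\begin{lem}\label{round}
Let $R\in\Sym(E)$ with $0\preceq R\preceq I$. Let $\mathcal L\subset\Sym(E)$ be a subspace of codimension at most $q$, let $Q$ be a nonnegative quadratic form on $\mathcal L$, and let $t\ge2\sqrt{q+1}$. There is $P\in R+\mathcal L$ with $0\preceq P\preceq I$, $\tr P=\tr R$ and
\[
\rank P\le\tr R+t,\qquad Q(P-R)\le4t^{-2}\tr Q\,\tr R.
\]
\end{lem}

\begin{proof}
Put $\lambda=4t^{-2}\tr Q$ if $Q\neq0$, and $\lambda=1$ if $Q=0$. Let $P$ minimize
\[
\Phi(P)=Q(P-R)+\lambda\tr(P-P^2)
\]
over the compact set $\{P\in R+\mathcal L:\ 0\preceq P\preceq I,\ \tr P=\tr R\}$, which contains $R$. Then $Q(P-R)\le\Phi(P)\le\Phi(R)\le\lambda\tr R$. This gives the second inequality, which is trivial when $Q=0$.

Let $F\subset E$ be spanned by the eigenvectors of $P$ with eigenvalues in $(0,1)$, and let $f=\dim F$. At most $\tr R$ eigenvalues equal one, so it suffices to prove $f\le t$. Suppose $f>t$. The space $\mathcal L'$ of traceless matrices in $\mathcal L\cap\Sym(F)$ has dimension at least $f(f+1)/2-q-1>t^2/4$. For $H\in\mathcal L'$, the matrix $P+\varepsilon H$ is feasible for all small $|\varepsilon|$. The coefficient of $\varepsilon^2$ in $\Phi(P+\varepsilon H)$ must be nonnegative, that is, $Q(H)\ge\lambda\|H\|_F^2$. Summing over an orthonormal basis of $\mathcal L'$ gives $\tr Q>\lambda t^2/4$, a contradiction.
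\end{proof}

For a $p_j\times p_j$ matrix $G$, write $\widehat G=\Diag_{d/p_j}(G)$. In both proofs below, $Z=x_0+U$ with $U$ a linear subspace.

\begin{proof}[Proof of Theorem~\ref{stable}, for arbitrary filter sizes]
Let $U'$ be the sum of $U$ and the span of the dictionary, so $\dim U'\le2r$. We construct symmetric $p_j\times p_j$ matrices $P_j$ with
\begin{equation}\label{inv1}
0\preceq P_j\preceq I,\qquad\tr P_j=K^{-2}p_j,\qquad V\widehat P_ju=K^{-2}Vu\quad(u\in U').
\end{equation}
Start with the scalar $P_0=K^{-2}$. Given $P_{j-1}$, the matrix $R=\Diag_{s_j}(P_{j-1})$ satisfies \eqref{inv1} at level $j$. Apply Lemma~\ref{round} with $E=\ran R$, $Q=0$, $q=2mr$, $t=4\sqrt{mr}$ and
\[
\mathcal L=\{H\in\Sym(E):\ V\widehat Hu=0\text{ for all }u\in U'\}.
\]
We obtain $P_j$ satisfying \eqref{inv1}, with
\[
\ran P_j\subset(\ran P_{j-1})^{s_j},\qquad\rank P_j\le K^{-2}p_j+4\sqrt{mr}.
\]

Put $A=K^2VP_J$. Its rows lie in $\ran P_J$, so their level $j$ patches lie in $\ran P_j$. Lemma~\ref{realize} gives a network with the stated channel numbers that equals $Ax+(V-A)x_0$ on $\Omega$.

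By \eqref{inv1}, $A=V$ on $U'$, and in particular $AV^T=VV^T$. Since $P_J^2\preceq P_J$,
\[
AA^T=K^4VP_J^2V^T\preceq K^4VP_JV^T=K^2VV^T.
\]
Consequently $(A-V)(A-V)^T=AA^T-VV^T\preceq(K^2-1)VV^T$. The error at $x\in\Omega$ is $(A-V)(x-x_0)$, and $A-V$ vanishes on $U$. This proves the error bound.

Finally, let all $s_j=2$. Then $N\le C\sum_{j=0}^Jn_j^2$ and
\[
n_j\le\min\{2^j,\ md2^{-j},\ 4\sqrt{mr}\}+\min\{2^jK^{-2},\ md2^{-j}\}.
\]
The squares of the first terms are summed by \eqref{sum}. The squares of the second terms form two geometric progressions with terms at most $md/K^2$. This proves \eqref{stablesize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mean}, for arbitrary filter sizes]
Let $x$ have law $\mu$, and let $\xi$ be the orthogonal projection of $x-x_0$ onto $U^\perp$. Put $\delta^2=\EE|\xi|^2=\int\dist(x,Z)^2d\mu$ and $\beta=\|V\|_F^2$. We construct positive semidefinite $p_j\times p_j$ matrices $G_j$ of rank at most $n$, with $\ran G_j\subset(\ran G_{j-1})^{s_j}$, such that
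\begin{equation}\label{inv2}
V\widehat G_ju=Vu\quad(u\in U),\qquad\tr(V\widehat G_jV^T)=\beta,\qquad\EE\,\xi^T\widehat G_j\xi=\delta^2,
\end{equation}
and such that the errors $e_j=V(\widehat G_j-I)\xi$ satisfy
\begin{equation}\label{increment}
\EE|e_j|^2\le\EE|e_{j-1}|^2+2^9s_j^2\,m\beta\delta^2/n^2.
\end{equation}
Start with $G_0=1$, so that $e_0=0$.

Given $G_{j-1}$, put $s=s_j$ and write $\Diag_s(G_{j-1})=B^TB$, where $B$ has $sn$ rows. Let $M_\ell$ and $X$ be the matrices whose columns are the images under $B$ of the level $j$ patches of $v^{(\ell)}$ and of $\xi$, respectively. By \eqref{inv2},
\[
\sum_{\ell=1}^m\|M_\ell\|_F^2=\beta,\qquad\EE\|X\|_F^2=\delta^2.
\]
Let $E\subset\RR^{sn}$ be spanned by the eigenvectors of $\sum_\ell M_\ell M_\ell^T$ with eigenvalues at most $4\beta/n$, and let $\Pi$ be the orthogonal projection onto $E$. Then
\[
\rank(I-\Pi)\le n/4,\qquad\|\Pi M_\ell\|^2\le4\beta/n\quad(\ell=1,\dots,m).
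\]

For $H\in\Sym(E)$ put $\Delta_H=2sB^THB$. Let $\mathcal L$ be the subspace defined by the $mr+3$ linear conditions
\[
V\widehat\Delta_H|_U=0,\qquad\tr(V\widehat\Delta_HV^T)=0,\qquad\EE\,\xi^T\widehat\Delta_H\xi=0,\qquad\EE\la V\widehat\Delta_H\xi,e_{j-1}\ra=0.
\]
On $\mathcal L$ define
\[
Q(H)=\EE|V\widehat\Delta_H\xi|^2=4s^2\sum_{\ell=1}^m\EE\la H,\Pi M_\ell X^T\ra^2.
\]
By Bessel's inequality,
\[
\tr Q\le4s^2\sum_{\ell=1}^m\EE\|\Pi M_\ell X^T\|_F^2\le16s^2m\beta\delta^2/n.
\]
Apply Lemma~\ref{round} with $R=\Pi/(2s)$ and $t=n/4$. Here $\tr R\le n/2$ and $t\ge2\sqrt{mr+4}$. We obtain $P\succeq0$ of rank at most $3n/4$ such that $H=P-R$ lies in $\mathcal L$ and
\[
Q(H)\le\frac{64}{n^2}\cdot\frac{16s^2m\beta\delta^2}n\cdot\frac n2=\frac{2^9s^2m\beta\delta^2}{n^2}.
\]
Set
\[
G_j=B^TB+\Delta_H=B^T(I-\Pi+2sP)B.
\]
This matrix is positive semidefinite, has rank at most $n$, and has range in $\ran B^T=(\ran G_{j-1})^s$. The first three conditions defining $\mathcal L$ preserve \eqref{inv2}. The fourth gives $\EE|e_j|^2=\EE|e_{j-1}|^2+Q(H)$, which proves \eqref{increment}.

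Put $A=VG_J$. The level $j$ patches of its rows lie in $\ran G_j$. Lemma~\ref{realize} realizes $Ax+(V-A)x_0$ on the support of $\mu$ with at most $n$ channels in each hidden layer. Since $A=V$ on $U$, the error is $(A-V)\xi=e_J$. Summing \eqref{increment} completes the proof.
\end{proof}

\section{Appendix C}

We use two standard results. The first is Warren's bound in the form of \cite[Theorem 8.3]{AB}. For $L\ge N$ real polynomials $f_i$ of degree at most $J$ in $N$ variables, the vector $(\mathbf 1_{f_i>0})_{i\le L}$ takes at most
\begin{equation}\label{warren}
2(2eJL/N)^N\le(11JL/N)^N
\end{equation}
values. The second is Dudley's inequality \cite[Section 8.1]{Vershynin}. If $T$ is a subset of the unit ball with covering numbers $\mathcal N(T,\varepsilon)$, and $g$ is a standard Gaussian vector, then
\[
w(T):=\EE\sup_{a\in T}\la g,a\ra\le C\int_0^1\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon.
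\]

\begin{lem}\label{width}
Let $T$ be a nonempty subset of the unit ball of a Euclidean space. If $T$ is covered by the images of $\Lambda$ polynomial maps of degree at most $J$ on $\RR^N$, then $w(T)\le C\sqrt{\log\Lambda+N\log(2J)}$.
\end{lem}

\begin{proof}
Let $0<\varepsilon\le1$. Take $M$ points of $T$ in one image, with mutual distances at least $\varepsilon$. For two of them, $a$ and $a'$, let $\alpha$ be the angle between $(a,1)$ and $(a',1)$. These vectors have length at most $\sqrt2$ and span a parallelogram of area at least $|a-a'|$. So $\alpha\ge\sin\alpha\ge\varepsilon/2$. A random affine function $\la g,\cdot\ra+g_0$ with standard Gaussian coefficients has opposite signs at $a$ and $a'$ with probability $\alpha/\pi\ge\varepsilon/7$.

By a union bound, some $L=N+\lceil14\varepsilon^{-1}\log M\rceil$ affine functions separate all pairs. Compose them with the polynomial map and apply \eqref{warren}. For $u=M^{1/N}$ this gives
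\[
u\le11J(2+14\varepsilon^{-1}\log u)\le176J\varepsilon^{-1}\sqrt u.
\]
Hence $\mathcal N(T,\varepsilon)\le\Lambda(176J/\varepsilon)^{2N}$, and Dudley's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The \emph{gate} of a hidden neuron at an input is $1$ if its preactivation is positive, and $0$ otherwise. Fix at most $2d$ inputs. Group the networks with at most $N$ parameters into classes according to their channel numbers and their gates at these inputs.

There are at most $2^N$ choices of channel numbers, since $\sum_{j\ge1}n_j\le N$. Once these and the gates of the earlier layers are fixed, the preactivations of a layer are at most $Nd^2$ polynomials of degree at most $J$ in the parameters. We may add dummy variables and polynomials and apply \eqref{warren}. So the number of classes is at most $2^N(11Jd^2)^{N(J-1)}$. We fix an absolute constant $C_1\ge1$ such that
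\begin{equation}\label{classes}
2^N(11Jd^2)^{NJ}\le e^{C_1NJ^2}.
\end{equation}

(i) It suffices to show that if every dictionary of unit vectors admits a network with the stated properties and at most $N$ parameters, then $md\le CK^2NJ^2$.

The \emph{formal gradient} of an output at $x$ is its gradient with all gates frozen at their values at $x$. For a tuple $X=(x_1,\dots,x_m)$ of unit vectors and a network with at most $N$ parameters, form $(a_1,\dots,a_m)$, where $a_\ell$ is the formal gradient of the $\ell$th output at $x_\ell$. Let $T(X)\subset\RR^{md}$ be the set of all tuples so obtained that satisfy $|a_\ell|\le K$ for every $\ell$. It contains $0$ and lies in the ball of radius $K\sqrt m$. Within a class, the tuple is a polynomial of degree at most $J$ in the parameters. By Lemma~\ref{width} and \eqref{classes},
\begin{equation}\label{wT}
w(T(X))\le CK\sqrt{mNJ^2}.
\end{equation}
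Put $S(X,Y)=\sup_{a\in T(X)}\sum_\ell\la a_\ell,y_\ell\ra$. This function is semialgebraic, hence measurable, and it is bounded on tuples of unit vectors.

Fix a dictionary and a network for it. Let the $w_\ell$ be independent and uniform among the unit vectors orthogonal to $v^{(\ell)}$. For $0\le\theta\le\pi$ set
\[
x_\ell(\theta)=-v^{(\ell)}\cos\theta+w_\ell\sin\theta,\qquad y_\ell(\theta)=x_\ell'(\theta).
\]
Outside finitely many affine hyperplanes, all gates are locally constant. At a point of the sphere outside these hyperplanes, the formal gradient is the true gradient and has length at most $K$. For uniform $\theta$, the law of $x_\ell(\theta)$ is absolutely continuous on the sphere, so the hyperplanes have probability zero. Integrating along the arcs gives
\[
2m=\sum_{\ell=1}^m\big(h_J(v^{(\ell)})_\ell-h_J(-v^{(\ell)})_\ell\big)\le\EE_w\int_0^\pi S(X(\theta),Y(\theta))\,d\theta.
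\]
The right side does not involve the chosen network. Average over independent uniform unit vectors $v^{(\ell)}$. For each $\theta$, the pairs $(x_\ell(\theta),y_\ell(\theta))$ are then independent uniform orthonormal pairs. Thus $2m\le\pi\,\EE S(X,Y)$ for such pairs.

Condition on $X$. We can generate $y_\ell$ by projecting a standard Gaussian vector $g_\ell$ onto $x_\ell^\perp$ and normalizing. Then $\EE[g_\ell\mid X,Y]=\rho y_\ell$, where $\rho\ge c\sqrt d$ is the mean length of a standard Gaussian vector in $\RR^{d-1}$. By Jensen's inequality, $\rho\,\EE[S(X,Y)\mid X]\le w(T(X))$. With \eqref{wT} we obtain $m\sqrt d\le CK\sqrt{mNJ^2}$, as required.

For networks with positive preactivations, define $T(X)$ using only the classes in which all gates equal $1$. There are at most $2^N$ of them, so \eqref{wT} holds with $\log(2J)$ in place of $J^2$. The rest of the argument is unchanged.

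(ii) Let $D=\lfloor8C_1NJ^2/m\rfloor+1$. Since $N\ge m$, we have $D\le9C_1NJ^2/m$, and $D\le d$ if $c$ is small enough. Let $\mu$ be uniform on the signed coordinate vectors $\pm e_1,\dots,\pm e_D$.

To each network attach the $m\times D$ matrix of signs of $h_J(e_i)_\ell-h_J(-e_i)_\ell$, counting zero as negative. Within a class, these differences are $mD\le Nd^2$ polynomials of degree at most $J$. By \eqref{warren} and \eqref{classes}, at most $e^{C_1NJ^2}<e^{mD/8}$ sign matrices occur. By Hoeffding's inequality, a uniform random sign matrix differs from a given one in fewer than $mD/4$ entries with probability at most $e^{-mD/8}$. Hence some sign matrix $(\eta_{\ell i})$ differs from every occurring one in at least $mD/4$ entries.

Put $v^{(\ell)}=D^{-1/2}\sum_{i\le D}\eta_{\ell i}e_i$. At an entry $(\ell,i)$ where the signs differ, the errors of the $\ell$th output at $e_i$ and $-e_i$ differ by at least $2D^{-1/2}$. Their squares therefore sum to at least $2/D$. Thus every network with at most $N$ parameters satisfies
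\[
\int|h_J(x)-Vx|^2\,d\mu\ge\frac1{2D}\cdot\frac{mD}4\cdot\frac2D=\frac m{4D}\ge\frac{m^2}{36C_1J^2N}.\qedhere
\]
\end{proof}

\end{document}
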